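# Global Convex Dominance of Optimal Filters and Their Sample Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy gave conditions under which the conditional mean from one sensor convex dominates that from another at all times, when the state is a constant scalar. For a moving state his main result covers one filtering step, and concise conditions for all times were left open. We solve this problem. If the transition kernel preserves functions with one sign change, as every TP2 kernel does, then the optimal filters are ordered at all times if and only if they are ordered after a single observation. For finite chains we prove that this condition on the kernel is also necessary. For TP2 sensors and affiliated states, which may be vector valued, we show that the entire path of filtered, predicted and smoothed estimates increases in the directionally convex order. The proof transports one sensor into the other through a family of TP2 sensors. As an application, we order the values of monotone stopping POMDPs with any number of states.

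## I. Introduction

Suppose a Markov process $\{X_k\}$, on the real line or on a finite ordered set, is tracked with one of two sensors $u\in\{1,2\}$. Given observations $Y_{1:k}=(Y_1,\dots,Y_k)$ and increasing state levels $g$, the optimal filter reports
$$m_u(Y_{1:k})=\mathbb E_u\{g(X_k)\mid Y_{1:k}\}.$$
Its mean square error (MSE) rarely has a closed form. One would therefore like to decide from the model parameters whether
$$\mathbb E_1\,\phi\big(m_1(Y_{1:k})\big)\le \mathbb E_2\,\phi\big(m_2(Y_{1:k})\big)\quad\text{for all convex }\phi\text{ and all priors}.\tag{1}$$
With $\phi(m)=m^2$, this says that sensor 2 has the smaller MSE. Following [1], we call (1) *local* dominance when $k=1$, and *global* dominance when it holds for every $k$.

The main theorem of Krishnamurthy [1] states global dominance for localization, where $X_k$ is constant in time. It assumes totally positive (TP2) sensors, a single crossing condition, a boundary condition and signed ratio monotonicity. For a moving state it yields only one step from a common prior. That step cannot simply be iterated, because the two filters then hold different posteriors. The only global criterion for the filter in [1] requires a separate check for each $k$, of size exponential in $k$. Finding concise conditions is posed there as an open problem.

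Our first result answers this question.

**Theorem A (Informal).** *Suppose the transition kernel maps functions with at most one sign change to functions of the same kind. Then local dominance is necessary and sufficient for global dominance of the optimal filter. For every finite transition matrix without this property, there are TP2 sensors with local dominance for which global dominance fails.*

Inequality (1) concerns one scalar estimate at one time. Our second result orders joint distributions. Recall that a smooth function is *directionally convex* if all its second partial derivatives are nonnegative.

**Theorem B (Informal).** *Suppose the transition kernel and both sensors are TP2, and local dominance holds. Then for every horizon $N$ and every directionally convex $\Phi$,*
$$\mathbb E_1\Phi\big(m_1(Y_1),\dots,m_1(Y_{1:N})\big)\le \mathbb E_2\Phi\big(m_2(Y_1),\dots,m_2(Y_{1:N})\big).\tag{2}$$
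*The same holds for estimates based on arbitrary observation windows, and for vector valued or non-Markov states that are affiliated.*

*Application in controlled sensing.* The proof of Theorem B also handles nested conditional expectations, such as those in dynamic programming. We use this to compare sensors in a stopping partially observed Markov decision process (POMDP) with any finite number of states. The POMDP result of [1] is for two states.

*Limitations.* The converse in Theorem A is proved for finite state spaces. In Theorem B each observation depends on one coordinate of the state, and we do not claim that affiliation is necessary. The POMDP result does not allow rewards that depend on the sensor.

*Related works.* The case of one observation is well understood. The single crossing comparison of sensors is due to Lehmann [2]. Its link with convex dominance of the conditional mean is developed by Mizuno [3], Ganuza and Penalva [4], and Chi [5], who proves equivalence for TP2 sensors. Jewitt [6] reduces Lehmann's order to Blackwell comparisons on pairs of states. For one observation, directionally convex dominance of several estimates follows from these results and the common copula theorem of Müller and Scarsini [7].

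Di Tillio, Ottaviani and Sørensen [8] extend Lehmann's order to several observations of a fixed scalar state. Replacing independent observations one at a time is a standard device, and our claim of novelty in Theorem A concerns moving states and the converse. Bayraktar and Wang [9] compare posterior updates at different times for a single sensor and a fixed state.

Cheng and Kim [10] join Lehmann ordered finite experiments by paths of TP2 experiments, and so reduce monotonicity to a first order condition. Our proof of Theorem B shares this strategy and uses Jewitt's pairwise viewpoint. Its new ingredient is the identity (14), which carries the first order inequality through conditional expectations.

*Organization.* Sec. II gives the models, assumptions and main results. Sec. III contains examples, including a correction to the finite alphabet case of [1]. Sec. IV treats the POMDP. The main proofs are in the appendices, and none of them uses a theorem of [1].

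## II. Convex Dominance for Optimal Filtering and Smoothing

Throughout, "increasing" means nondecreasing in each coordinate, a prime on a vector or matrix denotes transpose, and $[a]^+=\max(a,0)$.

### A. Filtering and Smoothing Models

The state space $\mathbb X$ is a Borel subset of $\mathbb R$. A *sensor* $B(u)$ is a jointly measurable family of probability densities $y\mapsto B_{xy}(u)$, $x\in\mathbb X$, on $\mathbb Y_u\subseteq\mathbb R$. The densities are taken with respect to a $\sigma$-finite measure written $dy$, so finite alphabets are included.

*Model 1. Markov state.* The chain $X_1,X_2,\dots$ has transition kernel $P$, and the prior $\pi$ is the law of $X_1$. Given the chain, the observations are independent and $Y_k$ has density $B_{X_ky}(u)$. Localization is the case $P=I$. A prior $\pi_0$ on an unobserved $X_0$, as in [1], corresponds to $\pi=P'\pi_0$.

*Model 2. General state.* Here $X=(X_1,\dots,X_N)$ is a random vector in $\mathbb X^N$. Each site $i$ has its own pair of sensors $B^i(1),B^i(2)$. In system $u$, the observations are independent given $X$, and $Y_i$ has density $B^i_{X_iy}(u)$. A site may be a time, a pixel, or one component of a vector state at one time. For a window $S\subseteq\{1,\dots,N\}$ we write $Y_S=(Y_i)_{i\in S}$.

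### B. Assumptions and Main Results

**Definition 1 (One sign change).** A Borel function $h$ on $\mathbb X$ belongs to $\mathcal S$ if there is a lower set $L\subseteq\mathbb X$ such that $h$ or $-h$ is nonpositive on $L$ and nonnegative off $L$. Equivalently, $h$ does not have strictly alternating signs at any three points $x_1<x_2<x_3$. We write $\mathcal M$ for the finite signed measures $h\mu$ with $h\in\mathcal S$ and $\mu$ a nonnegative measure.

A function $p\ge0$ on a product of ordered sets is *MTP2* if $p(a\vee b)\,p(a\wedge b)\ge p(a)\,p(b)$ for all $a,b$. For two variables this is called TP2. For a finite signed measure $\nu$ on $\mathbb X$, put
$$\Psi_u(\nu)=\int\Big[\int B_{xy}(u)\,\nu(dx)\Big]^+dy.\tag{3}$$

*1) Assumptions.*

**(C1)** [Local dominance] $\Psi_1(\nu)\le\Psi_2(\nu)$ for all $\nu\in\mathcal M$. We write $B(1)\preceq B(2)$.

**(C2)** [Variation diminishing kernel] For every bounded $h\in\mathcal S$, the function $Ph(x)=\int h(x')P(x,dx')$ is in $\mathcal S$.

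**(C3)** [TP2 sensors] $B_{xy}(u)$ is TP2 in $(x,y)$ for $u=1,2$.

**(C4)** [Affiliated state] For every partition of $\mathbb R$ into finitely many intervals, the indices of the intervals containing $X_1,\dots,X_N$ have an MTP2 joint mass function.

Lemma 1 below shows that (C1) is exactly (1) with $k=1$, and gives simple tests for it.

*2) Main results.* For integrable $A_1,A_2$, write $A_1\le_{cx}A_2$ if $\mathbb E\phi(A_1)\le\mathbb E\phi(A_2)$ for all convex $\phi$. When the means are equal, this holds if and only if
$$\mathbb E[A_1-\lambda]^+\le\mathbb E[A_2-\lambda]^+\quad\text{for all }\lambda\in\mathbb R;\tag{4}$$
see [11, Theorems 1.5.3 and 1.5.7].

**Theorem 1 (Global convex dominance of the optimal filter).** *Consider Model 1 and assume (C2). The following are equivalent.*

1. *(C1) holds.*
2. *For every prior, all $j\ge k\ge1$, and every increasing $g$ with $\mathbb E|g(X_j)|<\infty$,*
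$$\mathbb E_1\{g(X_j)\mid Y_{1:k}\}\le_{cx}\mathbb E_2\{g(X_j)\mid Y_{1:k}\}.\tag{5}$$

*Inequality (5) also holds for time varying kernels and sensors, provided (C1) and (C2) hold at each time.*

The proof is in Appendix A. The sensors need not be TP2, and signed ratio monotonicity is not assumed. Inserting identity kernels covers the two time scale model of [1] over every horizon.

The next theorem, proved in Appendix B, shows that (C2) cannot be weakened.

**Theorem 2 (Necessity of the kernel condition).** *Let $\mathbb X=\{1,\dots,n\}$ and let $P$ be any transition matrix that violates (C2). There exist TP2 sensors $B(1)\preceq B(2)$ with four outputs and positive entries, strictly increasing levels $g$, and a prior, such that $m_1(Y_{1:2})\le_{cx}m_2(Y_{1:2})$ fails.*

We turn to joint distributions. A continuous $\Phi:\mathbb R^d\to\mathbb R$ is *directionally convex* if
$$\Phi(z+a+b)+\Phi(z)\ge\Phi(z+a)+\Phi(z+b)\quad\text{for all }z\in\mathbb R^d,\ a,b\in\mathbb R_+^d.$$
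The following is a monotone version of the adapted functions of Hoover and Keisler [12].

**Definition 2 (Monotone functional).** In Model 2, a *monotone functional* is an expression built by finitely many uses of these rules.

- **(R1)** $g(X)$ is a monotone functional if $g$ is bounded, Borel and increasing.
- **(R2)** If $Z$ is one, so is $\mathbb E\{Z\mid Y_S\}$ for any window $S$.
- **(R3)** If $Z_1,\dots,Z_d$ are, so is $\Phi(Z_1,\dots,Z_d)$ for any increasing directionally convex $\Phi$.

We write $\mathbb E_uZ$ for its mean when all expectations are computed in system $u$.

**Theorem 3 (Dominance of sample paths and vector estimates).** *Consider Model 2. Assume (C4), and assume (C1) and (C3) at every site.*

1. *$\mathbb E_1Z\le\mathbb E_2Z$ for every monotone functional $Z$.*
2. *Let $S_1,\dots,S_d$ be arbitrary windows. Let $g_1,\dots,g_d$ be increasing Borel functions with $g_j(X)\in L^p$, where $1\le p<\infty$. Put $M^{(u)}_j=\mathbb E_u\{g_j(X)\mid Y_{S_j}\}$. Then*
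$$\mathbb E_1\Phi(M^{(1)}_1,\dots,M^{(1)}_d)\le\mathbb E_2\Phi(M^{(2)}_1,\dots,M^{(2)}_d)\tag{6}$$
*for every directionally convex $\Phi$ with $|\Phi(z)|\le C(1+|z|^p)$.*

The proof is in Appendix C. Taking $g_j(X)=g(X_j)$ and $S_j=\{1,\dots,j\}$ gives (2). Other windows give predictors and smoothers.

**Corollary 1 (Error covariance).** *Under the assumptions of Theorem 3, let $\mathbb E|X|^2<\infty$. For any window $S$, the covariance matrix of $X-\mathbb E_u\{X\mid Y_S\}$ is entrywise no larger for $u=2$ than for $u=1$.*

*Proof.* With $M=\mathbb E_u\{X\mid Y_S\}$, the $(j,l)$ entry is $\mathbb EX_jX_l-\mathbb E_uM_jM_l$. Apply (6) with $\Phi(z)=z_jz_l$. ∎

*3) Why directional convexity?* Inequality (2) is false for general convex $\Phi$, even under Blackwell dominance. Take a constant binary state, a noiseless sensor 2, and $\Phi(z)=(z_2-z_1)^2$. The right side is zero, while the left side is positive for a noisy but informative sensor 1.

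### C. Discussion of Assumptions (C1)–(C4)

We use three classical facts about total positivity.

- **(F1)** Let $K$ be TP2, and let $h$ be nonpositive on a lower set and nonnegative elsewhere. Then $x\mapsto\int K(x,y)h(y)\mu(dy)$ never passes from a positive to a negative value as $x$ increases [13, Ch. 5].
- **(F2)** Products of MTP2 functions are MTP2, and so are their marginals with respect to product measures [14]. In particular, compositions of TP2 kernels are TP2.
- **(F3)** Let a random vector have an MTP2 density, and condition on coordinates whose joint density is positive. Then two bounded increasing functions have nonnegative conditional covariance, and their conditional means are increasing in the conditioning coordinates [14].

**(C1).** The next lemma restates ideas from [2]–[6] in the form we need. A proof is included in Appendix A.

**Lemma 1.**

1. *Fix a strictly increasing $g$. Then (C1) holds if and only if $m_1(Y_1)\le_{cx}m_2(Y_1)$ for every prior under which $g$ is integrable.*
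2. *Suppose both sensors have Lebesgue densities on $\mathbb R$, with complementary distribution functions $\bar F_u(y|x)$, and sensor 1 is TP2. Then (C1) follows from the single crossing condition: for all $y,\bar y$ and all $x<x'$,*
$$\bar F_2(y|x)\ge\bar F_1(\bar y|x)\ \Longrightarrow\ \bar F_2(y|x')\ge\bar F_1(\bar y|x').\tag{7}$$
3. *Suppose $\mathbb X=\{1,\dots,n\}$, the alphabets are finite, and $B(2)$ is TP2 with positive entries. Then (C1) holds if and only if*
$$\sum_y[B_{x+1,y}(1)-cB_{xy}(1)]^+\le\sum_y[B_{x+1,y}(2)-cB_{xy}(2)]^+\tag{8}$$
*for each $x<n$ and each $c$ of the form $B_{x+1,\bar y}(2)/B_{x\bar y}(2)$.*

Thus, for observations on $\mathbb R$, the TP2 and single crossing assumptions of [1] already imply (C1). The test (8) has at most $(n-1)|\mathbb Y_2|$ inequalities, whatever the horizon.

**(C2).** This holds for $P=I$, for every two state chain, and for every TP2 transition density by (F1). It also holds for
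$$X_{k+1}=f(X_k)+W_k,$$
where $f$ is monotone and the independent noise $W_k$ has a log-concave density. Indeed, a log-concave density gives a TP2 translation kernel, and composition with a monotone map preserves $\mathcal S$.

Stochastic monotonicity does not imply (C2). Take $P=(1-\alpha)I+\frac\alpha n\mathbf 1\mathbf 1'$ with $n\ge3$ and $0<\alpha<1$. For $h=(0,-1,1+\epsilon,0,\dots,0)'\in\mathcal S$ and small $\epsilon>0$, the first three entries of $Ph$ have signs $+,-,+$. So Theorem 2 applies to this chain.

**(C3) and (C4).** Assumption (C3) is also made in [1]. Assumption (C4) is affiliation, introduced by Milgrom and Weber [15], stated for interval partitions. It holds whenever $X$ has an MTP2 density with respect to a product measure. This follows from (F2), since the indicator that $x$ lies in the $a$-th interval is TP2 in $(x,a)$. Repeating a coordinate preserves (C4). Hence it covers constant states, chains with a TP2 transition density and any prior, ferromagnetic Ising fields, and Gaussian vectors whose precision matrix has nonpositive off-diagonal entries.

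## III. Examples of Convex Dominance in Filtering

### A. Example 1. Finite Alphabets

*(i) The role of the dynamics.* Let
$$B(1)=\begin{bmatrix}0.5&0.5\\0.5&0.5\\0.1&0.9\end{bmatrix},\qquad B(2)=\begin{bmatrix}0.9&0.1\\0.5&0.5\\0.1&0.9\end{bmatrix}.\tag{9}$$
Both are TP2. Sensor 1 cannot distinguish states 1 and 2, and the sensors agree on states 2 and 3, so (8) holds. Blackwell dominance $B(1)=B(2)L$ fails, because $(1,-2,1)B(2)=0$ while $(1,-2,1)B(1)\ne0$. By Theorem 1, the MSE of sensor 2 is no larger at any time, for every $P$ satisfying (C2).

Now let state 1 move to state 3, let states 2 and 3 be absorbing, and take $\pi=(\frac14,\frac12,\frac14)'$. From time 2 on the sensors coincide. Under sensor 2, $Y_1$ is independent of $X_2$. Under sensor 1, the probability of $Y_1=2$ is $0.5$ given $X_2=2$ and $0.7$ given $X_2=3$. So for strictly increasing levels, the locally worse sensor has strictly *smaller* MSE at every $k\ge2$.

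*(ii) A correction to [1].* For finite alphabets, the hypotheses of the main theorem of [1] do not imply local dominance. Take
$$B(1)=\begin{bmatrix}0.8&0.2\\0.2&0.8\end{bmatrix},\qquad B(2)=\begin{bmatrix}0.1&0.9&0\\0&0.9&0.1\end{bmatrix}.$$
The TP2 and boundary conditions of [1] hold. As a function of the state, a product of $k$ complementary distribution functions equals $(0.2^k,0.8^k)$ or $(0,0)$ for sensor 1. For sensor 2 it equals $(0.9^k,1)$ or $(0,c)$ with $c\ge0$. All the differences are single crossing. This verifies the single crossing condition, and also the product condition that [1] allows in place of signed ratio monotonicity.

Yet with levels $0,1$ and a uniform prior, the MSE after one observation is $0.16$ for sensor 1 and $0.225$ for sensor 2. Single crossing on the alphabet ignores randomized thresholds, which (C1) takes into account.

### B. Example 2. Additive Noise with Log-concave Density

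Let $Y_k=X_k+N_k$, where the noise of sensor $u$ has a positive log-concave density $p_u$ and distribution function $G_u$. Then (C3) holds. Put $I_u=p_u\circ G_u^{-1}$ and $T=G_2^{-1}\circ G_1$. The premise of (7) reads $y\le x+T(\bar y-x)$. Hence (7) holds when $I_1\le I_2$, since $T$ then has slope at most 1. This is the dispersive order used in [2].

For example, Laplace noise with density $\frac12e^{-|w|}$ has $I_1(t)=\min(t,1-t)$. Since $I_2$ is concave, it suffices that $I_2(\frac12)\ge\frac12$. Gaussian noise of variance at most $2/\pi$ qualifies. So its filtering MSE is no larger than with the Laplace noise, at every time and for every state model satisfying (C2).

### C. Example 3. A Vector Valued State

Let $\mathbf X_{k+1}=A\mathbf X_k+\mathbf W_k$ in $\mathbb R^2$, where
$$A=\tfrac13\begin{bmatrix}2&1\\1&2\end{bmatrix}$$
and $\mathbf X_1,\mathbf W_1,\mathbf W_2,\dots$ are independent $N(0,A)$ vectors. The precision matrix of a finite path has diagonal blocks $A^{-1}+A$ or $A^{-1}$, and off-diagonal blocks $-I$ or $0$. All its off-diagonal entries are nonpositive, so (C4) holds.

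Observe each component in independent noise as in Example 2. Corollary 1 then orders the error covariance matrices of the two filters, and of the two smoothers, at all times.

## IV. Example. Controlled Sensing in a Stopping POMDP

Let $\mathbb X=\{1,\dots,n\}$, and let $r$ be an increasing reward vector whose entries may have either sign. At belief $\pi$, a controller may stop and receive nothing further. Otherwise it collects $r'\pi$ and selects a sensor $u\in\{1,\dots,U\}$ for the next observation. Deciding when to retire a deteriorating machine is a problem of this kind.

Let $\sigma(\pi,y,u)$ be the density of the next observation and $T(\pi,y,u)$ the updated belief. With discount factor $\rho\in[0,1)$, the value function is the unique bounded solution of
$$V(\pi)=\big[\max_uQ(\pi,u)\big]^+,\qquad Q(\pi,u)=r'\pi+\rho\int V\big(T(\pi,y,u)\big)\,\sigma(\pi,y,u)\,dy.\tag{10}$$
Let $V_u$ be the value function when only sensor $u$ is available.

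**Theorem 4.** *Suppose $P$ and all the sensors are TP2, and $B(1)\preceq\dots\preceq B(U)$. Then $V_1\le\dots\le V_U=V$, and $Q(\pi,u)$ is increasing in $u$ for every $\pi$.*

*Proof.* Give $X_1$ the law $P'\pi$ and fix a sensor schedule $u_1,u_2,\dots$. The optimal reward over times $1,\dots,N$ is $\mathbb EZ_1$, where
$$Z_{N+1}=0,\qquad Z_k=\big[\mathbb E\{r(X_k)+\rho Z_{k+1}\mid Y_{1:k}\}\big]^+.$$
Each $Z_k$ is a monotone functional. By Theorem 3, the limit $J(\pi;u_1,u_2,\dots)$ of $\mathbb EZ_1$ as $N\to\infty$ is increasing in the schedule. Hence $V_u(\pi)=[r'\pi+\rho J(\pi;u,u,\dots)]^+$ is increasing in $u$. So is
$$\int V_U\big(T(\pi,y,u)\big)\,\sigma(\pi,y,u)\,dy=J(\pi;u,U,U,\dots).$$
Therefore $V_U$ solves (10), and the remaining claims follow. ∎

*Remark.* Some restriction on the rewards is needed. The preprint [16] states that the continuation value increases in $u$ for arbitrary sensor dependent rewards $r_u$, including over finite horizons. That generality is not possible. Take the sensors (9), $P=I$, $r_1=0$, $r_2=(1,-1,1)'$, $\pi=(\frac14,\frac12,\frac14)'$ and horizon two. The undiscounted continuation value is $0.1$ for sensor 1 and $0$ for sensor 2.

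## V. Discussion

Theorems 1 and 2 identify exactly the finite transition matrices for which a comparison of sensors on one observation always extends to the filter at all times. Theorem 3 extends the comparison to joint laws, smoothers and vector valued states under total positivity.

Two questions remain. One is how far affiliation can be weakened in Theorem 3. The other is which sensor dependent rewards permit a myopic policy bound when there are more than two states.

## Appendix A. Proof of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

By (3), $\Psi_u$ is positively homogeneous and 1-Lipschitz in the total variation norm. Also $\Psi_u(\nu)-\Psi_u(-\nu)=\nu(\mathbb X)$, and $\Psi_1(\nu)=\Psi_2(\nu)$ if $\nu$ has constant sign. By inner regularity, it therefore suffices to check (C1) for *separated* $\nu$. This means that the negative and positive parts are nonzero and are carried by compact sets $K_-,K_+\subseteq\mathbb X$ with
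$$x_0:=\max K_-<\min K_+.$$

*Statement 1.* Bayes' rule gives $\mathbb E_u[m_u(Y_1)-\lambda]^+=\Psi_u((g-\lambda)\pi)$. So (C1) implies dominance, by (4).

Conversely, let $\nu$ be separated and choose $\lambda$ strictly between $g(x_0)$ and $g(\min K_+)$. Then $\nu/(g-\lambda)$ is a positive multiple of a compactly supported prior. Dominance for this prior gives $\Psi_1(\nu)\le\Psi_2(\nu)$.

For the other two statements, note that $\Psi_u(\nu)$ is the maximum of $\int\beta\,d\nu$ over the power functions $\beta(x)=\int\varphi(y)B_{xy}(u)\,dy$ with $0\le\varphi\le1$. Let $\nu$ be separated and let $\beta_1$ attain the maximum for sensor 1. It suffices to find a power function $\beta_2$ of sensor 2 such that
$$\beta_2\le\beta_1\ \text{ on }\{x\le x_0\},\qquad\beta_2\ge\beta_1\ \text{ on }\{x\ge x_0\}.\tag{11}$$

*Statement 2.* By (F1) we may take $\beta_1=\bar F_1(\bar y|\cdot)$ with $\bar y\in[-\infty,\infty]$. If $\bar y$ is infinite, take $\beta_2=\beta_1$. Otherwise let
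$$y^*=\sup\{y:\bar F_2(y|x_0)\ge\beta_1(x_0)\}\in[-\infty,\infty].$$
By (7), $\bar F_2(y|x)\ge\beta_1(x)$ for $y<y^*$ and $x\ge x_0$. Likewise $\bar F_2(y|x)<\beta_1(x)$ for $y>y^*$ and $x\le x_0$. Continuity in $y$ gives (11) for $\beta_2=\bar F_2(y^*|\cdot)$. When $y^*$ is infinite, one half of (11) follows in this way and the other is trivial.

*Statement 3.* Necessity holds because (8) is (C1) for $\nu=\delta_{x+1}-c\delta_x$.

For sufficiency, take a test for sensor 2 that equals 1 above some letter $\bar y$, equals 0 below it, and is randomized at $\bar y$. Choose it so that $\beta_2(x_0)=\beta_1(x_0)$. Put $c_x=B_{x+1,\bar y}(2)/B_{x\bar y}(2)>0$. By TP2, this test attains $\Psi_2(\delta_{x+1}-c_x\delta_x)$. So (8) gives
$$\beta_2(x+1)-c_x\beta_2(x)\ge\Psi_1(\delta_{x+1}-c_x\delta_x)\ge\beta_1(x+1)-c_x\beta_1(x).$$
Thus $d=\beta_2-\beta_1$ satisfies $d(x+1)\ge c_xd(x)$ and $d(x_0)=0$. This implies (11). ∎

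### B. Proof of Theorem 1

Statement 2 with $j=k=1$ implies (C1), by Lemma 1.

For the converse, fix $j\ge k$ and $\lambda\in\mathbb R$. For $t=0,\dots,k$, consider the system that uses sensor 2 at times $1,\dots,t$ and sensor 1 afterwards. Let $b_s(x)$ be the likelihood of $y_s$ under the sensor used at time $s$. By Bayes' rule, the mean of $[\mathbb E\{g(X_j)\mid Y_{1:k}\}-\lambda]^+$ in this system is
$$H_t=\int\Big[\mathbb E\Big\{(g(X_j)-\lambda)\prod_{s=1}^kb_s(X_s)\Big\}\Big]^+dy_{1:k}.$$
The two sides of (5) have equal means. By (4), it suffices to prove $H_{t-1}\le H_t$ for $1\le t\le k$.

Systems $t-1$ and $t$ differ only at time $t$. Fix the other observations $y_{-t}$ and define
$$\nu(A)=\mathbb E\Big\{1_A(X_t)\,(g(X_j)-\lambda)\prod_{s\le k,\ s\ne t}b_s(X_s)\Big\}.$$
By Tonelli's theorem, the random variable inside is integrable for almost every $y_{-t}$. Moreover,
$$H_{t-1}=\int\Psi_1(\nu)\,dy_{-t},\qquad H_t=\int\Psi_2(\nu)\,dy_{-t}.$$

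Suppose first that $g$ and the $b_s$ are bounded, and put $b_s=1$ for $s>k$. The Markov property gives $\nu=h_t\mu$, where
$$\mu(A)=\mathbb E\Big\{1_A(X_t)\prod_{s<t}b_s(X_s)\Big\},\qquad h_j=g-\lambda,\qquad h_{s-1}=P(b_sh_s)\quad(t<s\le j).$$
Now $h_j\in\mathcal S$. The class $\mathcal S$ is preserved by multiplication by nonnegative functions, and by $P$ because of (C2). Hence $\nu\in\mathcal M$, and (C1) gives $\Psi_1(\nu)\le\Psi_2(\nu)$.

In general, clip $g$ to $[-C,C]$ and replace $b_s$ by $\min(b_s,C)$. As $C\to\infty$, the resulting measures converge to $\nu$ in total variation, by dominated convergence. So $\Psi_1(\nu)\le\Psi_2(\nu)$ again, and $H_{t-1}\le H_t$. The argument is unchanged if the kernels and sensors vary with time. ∎

## Appendix B. Proof of Theorem 2

We split one output of a base sensor in two different ways. The prior and levels are chosen so that the split affects $\mathbb E_u[m_u(Y_{1:2})]^+$ only through the first observation. Products and powers of vectors are taken entrywise.

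*Step 1. The base sensor.* Choose $v\in\mathcal S$ with $Pv\notin\mathcal S$. The complement of $\mathcal S$ is open, so we may assume that $v$ has no zero entry. It takes both signs, since otherwise $Pv\in\mathcal S$. Replacing $v$ by $-v$ if needed, there is an $l$ with $v(x)<0$ for $x\le l$ and $v(x)>0$ for $x>l$. Also $P$ has rank at least 2, since a stochastic matrix of rank one maps every vector to a constant.

For $K>1$, put $z(x)=K^{x-l-1/2}$ and $w=z^{-1}+1+z$. The base sensor has the three columns
$$c_a=z^{a-2}/w,\qquad a=1,2,3.$$
As $K\to\infty$, the ratio $w(x+1)/w(x)$ tends to $0$ for $x<l$ and to $\infty$ for $x>l$. Fix $K$ so large that $g_0=wv$ is strictly increasing. Note that $c_2g_0=v$.

*Step 2. The levels.* Put
$$A_{ab}=\operatorname{diag}(c_a)\,P\,\operatorname{diag}(c_b),\qquad \mathcal I=\{(1,3),(2,3),(3,3),(3,1)\}.$$
No $A_{ab}$ with $(a,b)\in\mathcal I$ is a multiple of $A_{32}$. Otherwise $(a-3)x+(b-2)x'$ would be constant on $\{(x,x'):P_{xx'}>0\}$. Since $b\ne2$, the chain would then move by a deterministic affine map, and such a chain satisfies (C2).

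It follows that, for each $(a,b)\in\mathcal I$, the vectors $A_{ab}g$ and $A_{32}g$ are linearly independent for some $g$. Suppose not. Fix $e$ with $A_{32}e\ne0$ and write $A_{ab}e=\kappa A_{32}e$. If $A_{32}g$ is independent of $A_{32}e$, dependence at $g$ and at $g+e$ forces $A_{ab}g=\kappa A_{32}g$. Such $g$ are dense because $A_{32}$ has rank at least 2. So $A_{ab}=\kappa A_{32}$, a contradiction.

Linear dependence is a polynomial condition on $g$, so it holds only on a closed nowhere dense set. We can therefore choose a strictly increasing $g$ near $g_0$ such that
$$\gamma:=A_{32}g=c_3\,P(c_2g)\notin\mathcal S$$
and $A_{ab}g$ is linearly independent of $\gamma$ for every $(a,b)\in\mathcal I$.

*Step 3. The prior.* Let $s_1(x)=x^2$ and $s_2(x)=2nx$. Both $s_1$ and $s_2-s_1$ are strictly increasing on $\mathbb X$.

Choose $x_1<x_2<x_3$ at which $\gamma$ alternates in sign. There is a probability vector $\pi^0$ on these points for which $\pi^0\gamma$ is a nonzero multiple of $(x_3-x_2,\ x_1-x_3,\ x_2-x_1)$. These weights annihilate affine functions but not $x^2$. Hence
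$$\textstyle\sum_x\pi^0\gamma=\sum_x\pi^0\gamma s_2=0,\qquad\sum_x\pi^0\gamma s_1\ne0.$$

The positive vectors in the hyperplane $\gamma^\perp$ form a nonempty relatively open cone whose closure contains $\pi^0$. By Step 2, none of the four linear forms $\pi\mapsto\pi'A_{ab}g$, $(a,b)\in\mathcal I$, vanishes identically on $\gamma^\perp$. So there is a positive prior $\pi$ with
$$\pi'\gamma=0,\qquad\pi'A_{ab}g\ne0\ \text{ for }(a,b)\in\mathcal I,\qquad\Big|\sum_x\pi\gamma s_1\Big|>\Big|\sum_x\pi\gamma s_2\Big|.\tag{12}$$

*Step 4. The sensors.* Let
$$B(u)=\Big[\,c_1,\ \ c_2,\ \ \tfrac12c_3(1-\epsilon s_u),\ \ \tfrac12c_3(1+\epsilon s_u)\Big].$$
For small $\epsilon>0$ these matrices are stochastic and positive. The ratios of consecutive columns are increasing in $x$, so they are TP2.

We check (8). Each side is the mean of $[\Lambda_u-c]^+$ in state $x$, where $\Lambda_u=B_{x+1,Y}(u)/B_{xY}(u)$. The first two outputs contribute equally for both sensors. For both sensors, the last two outputs have total probability $c_3(x)$, and the conditional mean of $\Lambda_u$ on them is $\kappa_x=c_3(x+1)/c_3(x)$. The two values of $\Lambda_u$ there are
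$$\kappa_x\big(1\pm\epsilon\,(s_u(x+1)-s_u(x))+O(\epsilon^2)\big).$$
For small $\epsilon$, the values for $u=1$ lie between those for $u=2$. A law on an interval is convex dominated by the law on the endpoints with the same mean. So (8) holds, and $B(1)\preceq B(2)$ by Lemma 1.

*Step 5. Failure at time 2.* We have
$$\mathbb E_u[m_u(Y_{1:2})]^+=\sum_{e,f}\big[\pi'\operatorname{diag}(e)\,P\operatorname{diag}(f)\,g\big]^+,$$
where $e$ and $f$ run over the columns of $B(u)$. Group the terms by the pair $(a,b)$ of base columns from which $e$ and $f$ come.

- Groups with $a,b\le2$ do not depend on $u$.
- For $(a,b)\in\mathcal I$ and small $\epsilon$, every bracketed quantity has the sign of $\pi'A_{ab}g$. The group therefore sums to $[\pi'A_{ab}g]^+$, which does not depend on $u$.
- The remaining group $(3,2)$ sums to $\frac\epsilon2|\sum_x\pi\gamma s_u|$, because $\pi'\gamma=0$.

By (12), $\mathbb E_1[m_1(Y_{1:2})]^+>\mathbb E_2[m_2(Y_{1:2})]^+$. ∎

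## Appendix C. Proof of Theorem 3

We first reduce to finitely many states and polynomial sensors. We then deform one sensor into the other and differentiate along the deformation.

In Statement 2 we may assume that the $g_j$ are bounded. Indeed, their truncations converge in $L^p$, so the conditional means do too, and the growth bound makes the values of $\Phi$ converge in $L^1$. Both statements then concern an expression $Z$ built by (R1)–(R3), except that in Statement 2 the final $\Phi$ need not be increasing.

### A. Reduction to Polynomial Sensors

**Lemma 2 (Continuity).** *Let laws $\mathbb P^n$ of $(X,Y)$ converge to $\mathbb P$ in total variation. Form $Z^n$ from $Z$ as follows: use $\mathbb P^n$ in (R2); replace each $g$ by uniformly bounded $g^n\to g$ in $L^1(\mathbb P)$; and replace each $\Phi$ by continuous $\Phi^n\to\Phi$ locally uniformly. Then $\mathbb E^nZ^n\to\mathbb EZ$.*

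*Proof.* It suffices to show by induction that the $Z^n$ have uniformly bounded versions that converge to $Z$ in $L^1(\mathbb P)$. Rule (R1) is immediate. Rule (R3) follows from uniform continuity on compact sets.

For (R2), let $|Z^n|\le C$. Put $\bar Z=\mathbb E\{Z\mid Y_S\}$, and let $\bar Z^n$ be a version of $\mathbb E^n\{Z^n\mid Y_S\}$ bounded by $C$. The sign $s$ of $\bar Z^n-\bar Z$ is a function of $Y_S$. Hence $\mathbb E^ns\bar Z^n=\mathbb E^nsZ^n$ and $\mathbb Es\bar Z=\mathbb EsZ$. Changing measure twice gives
$$\mathbb E|\bar Z^n-\bar Z|\le\mathbb E|Z^n-Z|+2C\|\mathbb P^n-\mathbb P\|.\qquad∎$$

Lemma 2 justifies each of the following approximations.

*Step 1. Regular test functions.* Convolution with a smooth, compactly supported probability density preserves monotonicity and directional convexity. So we may take every $\Phi$ smooth. Its first partial derivatives $\Phi_j$ are then increasing.

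We may also take every $g$ bounded, increasing and continuous on $\mathbb R^N$. Indeed, up to a constant, $g$ is a uniform limit of positive combinations of indicators of upper sets $A=\{g>t\}$. Choose a compact $K\subseteq A$ carrying almost all the probability of $A$. The set $K^\uparrow=K+\mathbb R_+^N$ is closed, and $K\subseteq K^\uparrow\cap\mathbb X^N\subseteq A$. Its indicator is the limit of the continuous increasing functions $[1-n\operatorname{dist}(\cdot,K^\uparrow)]^+$.

*Step 2. Finitely many states.* Cut $\mathbb R$ into intervals at the points of $2^{-n}\mathbb Z\cap[-n,n]$. At site $i$, number the intervals of positive probability $1,2,\dots$ in increasing order, and let $\xi_i$ be the number of the one containing $X_i$. By (C4), the mass function $q$ of $\xi=(\xi_1,\dots,\xi_N)$ is MTP2. Replace each sensor by its average
$$\hat B^i_{ay}(u)=\mathbb E\{B^i_{X_iy}(u)\mid\xi_i=a\},$$
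discarding the null set of $y$ where an average is infinite.

Averaging the TP2 inequality over two intervals shows that (C3) is preserved. So is (C1), because a vector $\nu$ with one sign change lifts to the measure $\sum_a\nu(a)\,\mathbb P(X_i\in\cdot\mid\xi_i=a)\in\mathcal M$.

For almost every $y$, martingale convergence gives $\mathbb E|\hat B^i_{\xi_iy}(u)-B^i_{X_iy}(u)|\to0$. This quantity is at most $2\,\mathbb EB^i_{X_iy}(u)$, which is integrable in $y$. Hence the law of $(X,Y)$ converges in total variation. Evaluate each continuous $g$ at fixed representatives of the intervals. We may thus assume that the state is $\xi$.

Next, multiply both sensors at each site on the left by the stochastic matrix $K_{aa'}\propto\epsilon^{(a-a')^2}$, where $0<\epsilon<1$. This matrix is positive and TP2, and it tends to the identity as $\epsilon\to0$. The operation preserves (C3) by (F2). It preserves (C1) because it replaces $\nu$ by $K'\nu$, which has one sign change by (F1). So we may assume that, for some $\eta>0$, all sensors satisfy
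$$\eta B_{ay}\le B_{a+1,y}\le B_{ay}/\eta.$$

*Step 3. Observations in $[0,1]$.* For one sensor, let $\Lambda(y)=(B_{ay}/B_{1y})_a$ be the vector of likelihood ratios. By Bayes' rule and induction on (R1)–(R3), $Z$ is a function of $\xi$ and of the likelihood ratio vectors at the sites. Its law depends on each sensor only through the laws of $\Lambda(Y)$ in the various states.

Let $\tau$ be the quantile function of $Y$ in state 1. The densities $f_a(z)=\Lambda_a(\tau(z))$ on $[0,1]$ give the same laws, so we use them instead. Now $f_1=1$. Off a null set, $f_{a+1}/f_a$ is increasing with values in $[\eta,1/\eta]$.

Let $G_a$ be the distribution function of $f_a$, and put
$$R_a=G_{a+1}\circ G_a^{-1}.$$
Then $R_a$ is convex, fixes $0$ and $1$, and has slopes in $[\eta,1/\eta]$. Conversely, any such functions $R_a$ define a TP2 sensor through $G_1(z)=z$ and $G_{a+1}=R_a\circ G_a$.

For every real $c$,
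$$\max_{0\le t\le1}\big(ct-R_a(t)\big)=\max_{0\le z\le 1}\int_0^z(cf_a-f_{a+1})=\Psi(c\delta_a-\delta_{a+1}).$$
So (C1) and Legendre duality show that the two sensors at each site satisfy
$$R^{(2)}_a\le R^{(1)}_a\quad\text{for all }a.$$

*Step 4. Polynomials.* Replace every $R_a^{(u)}$ by its Bernstein polynomial of degree $n$. This preserves the endpoint values, convexity, the slope bounds and the last inequality, and the polynomials converge uniformly as $n\to\infty$ [17]. The resulting distribution functions $G_a$ are convex and converge uniformly. Their derivatives therefore converge almost everywhere, and in $L^1$ by Scheffé's lemma. So we may assume that every $R_a^{(u)}$ is a polynomial.

### B. Transport Between the Sensors

It suffices to change the sensor at one site $i$, with fixed polynomial TP2 sensors at the other sites. For $\theta\in[0,1]$, use at site $i$ the sensor defined by
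$$R_a=(1-\theta)R_a^{(1)}+\theta R_a^{(2)}.$$
It is TP2, and its densities $f_a$ are polynomials in $(\theta,z)$ that are positive on $[0,1]^2$. Define the velocity
$$v_a(z)=-\partial_\theta G_a(z)/f_a(z).$$
Then $\partial_\theta f_a=-\partial_z(v_af_a)$ and $v_a(0)=v_a(1)=0$. Differentiating $G_{a+1}=R_a\circ G_a$ in $\theta$ and in $z$ gives
$$v_{a+1}-v_a=\frac{(R_a^{(1)}-R_a^{(2)})\circ G_a}{f_{a+1}}\ge0.$$
Thus $W=v_{\xi_i}(Y_i)$ is increasing in $\xi$ when $Y_i$ is fixed.

Let $p(\xi,y)$ be the joint density of $(\xi,Y)$ at parameter $\theta$. It is $q$ times a product of TP2 factors, so it is MTP2. Every $Y_S$ has a smooth positive density $\sigma$. Consequently each of our expressions is a smooth function of $(\theta,y)\in[0,1]^{N+1}$ for every $\xi$.

Write $\partial=\partial/\partial y_i$, and define the derivative along the transport by
$$DZ=\partial_\theta Z+W\,\partial Z.$$
Since $\partial_\theta p=-\partial(Wp)$, we have
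$$\partial_\theta(Zp)=p\,DZ-\partial(ZWp).\tag{13}$$
The last term integrates to zero in $y_i$, because $W$ vanishes at both endpoints. In particular,
$$\frac d{d\theta}\mathbb EZ=\mathbb E\,DZ.$$

**Lemma 3 (Transport through a conditional expectation).** *Fix a window $S$ and write $\bar Z=\mathbb E\{Z\mid Y_S\}$. Let $Z$ and $H$ be smooth, and increasing in $(\xi,y)$. Then so are $\bar Z$ and $\bar H$, and*
$$\mathbb E\{H\,D\bar Z\}\ge\mathbb E\{\bar H\,DZ\}.$$

*Proof.* Smoothness is clear, and monotonicity follows from (F3).

Suppose $i\notin S$. Then $\sigma$ does not depend on $\theta$, and $\partial\bar Z=0$. Summing (13) over $\xi$ and integrating over the observations outside $S$ gives $D\bar Z=\overline{DZ}$. So the claim holds with equality.

Suppose $i\in S$. The same summation and integration, applied to $Z$ and to the constant 1, gives
$$\partial_\theta(\sigma\bar Z)=\sigma\,\overline{DZ}-\partial(\sigma\,\overline{ZW}),\qquad\partial_\theta\sigma=-\partial(\sigma\bar W).$$
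Write $\overline{ZW}=\bar Z\,\bar W+\Gamma$, where $\Gamma=\operatorname{Cov}(Z,W\mid Y_S)$. Eliminating $\partial_\theta\sigma$ yields
$$D\bar Z=\overline{DZ}+(W-\bar W)\,\partial\bar Z-\sigma^{-1}\partial(\sigma\Gamma).$$
Multiply by $H$ and take expectations. The last term contributes $-\int\bar H\,\partial(\sigma\Gamma)\,dy_S$, which we integrate by parts in $y_i$. There are no boundary terms, since $\Gamma=0$ when $y_i\in\{0,1\}$. We obtain
$$\mathbb E\{H\,D\bar Z\}=\mathbb E\{\bar H\,DZ\}+\mathbb E\{\operatorname{Cov}(H,W\mid Y_S)\,\partial\bar Z\}+\mathbb E\{\operatorname{Cov}(Z,W\mid Y_S)\,\partial\bar H\}.\tag{14}$$

Conditioning on $Y_S$ fixes $Y_i$. So $W$, $H$ and $Z$ are all increasing in the remaining variables, and both covariances are nonnegative by (F3). The derivatives $\partial\bar Z$ and $\partial\bar H$ are also nonnegative. ∎

### C. Completion of the Proof

*Statement 1.* We show by induction that, for every $\theta$, each monotone functional $Z$ is increasing in $(\xi,y)$ and satisfies
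$$\mathbb E\{H\,DZ\}\ge0\quad\text{for every smooth increasing }H\ge0.\tag{15}$$

- Under (R1), $DZ=0$.
- Under (R2), apply Lemma 3, and then the induction hypothesis with the weight $\bar H$.
- Under (R3), the composition is increasing, and the chain rule gives
$$\mathbb E\{H\,D\Phi(Z_1,\dots,Z_d)\}=\sum_j\mathbb E\{H\,\Phi_j(Z_1,\dots,Z_d)\,DZ_j\}.$$
Each weight $H\,\Phi_j(Z_1,\dots,Z_d)$ is a product of nonnegative increasing functions. So each term is nonnegative by the induction hypothesis.

Taking $H=1$ in (15) gives $\frac d{d\theta}\mathbb EZ\ge0$.

*Statement 2.* Each $M_j=\mathbb E\{g_j\mid Y_{S_j}\}$ is increasing in $y$, and hence so is $\Phi_j(M)$. Lemma 3 does not require $H\ge0$. Since $Dg_j=0$, it gives
$$\frac d{d\theta}\mathbb E\,\Phi(M)=\sum_j\mathbb E\{\Phi_j(M)\,DM_j\}\ge0.$$

In both cases, integrate over $\theta\in[0,1]$ and repeat at each site. ∎
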